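\documentclass[11pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[top=1.8cm,bottom=2cm,left=2cm,right=2cm]{geometry}
\usepackage{dsfont}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{Two Short Proofs of a Null Averaged Controllability Criterion for Time-Fractional Schr\"odinger Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of B\'arcena-Petisco, Chorfi, Et-tahri and Maniar concerns the time-fractional Schr\"odinger equation of order $\alpha\in(0,1)$ with random diffusivity, on a bounded Lipschitz locally star-shaped domain. It gives null averaged controllability, with $L^\infty$ controls on any set of positive measure, when the fractional characteristic functions of the diffusivity satisfy a decay condition and a comparison condition. We give two short, independent proofs. The first is an elementary Laplace transform computation showing that the two conditions are incompatible, so that the theorem is true but vacuous. The second produces a control from the decay condition alone. It uses a known spectral inequality and one weighted integration in time, and needs no fractional adjoint system, interpolation inequality or telescoping series. This stronger theorem is not vacuous: for $\alpha\in(0,1]$, the decay condition is satisfied by some random variable if and only if $\alpha\ge\frac12$.
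\end{abstract}

\end{frontmatter}

\section{Introduction}

Schr\"odinger equations with a fractional time derivative were proposed in \cite{naber,achar} as models of quantum evolution with memory. When a coefficient of such a model is uncertain, one may try to steer the expected state with a control that does not depend on that coefficient. We consider this question for the system
\begin{equation}\label{sys}
	\begin{cases}
		\partial^{\alpha}_{0,t} y-\xi\,\ii\Delta y=\mathds{1}_{G_0}u & \text{in }(0,T)\times G,\\
		y=0 & \text{on }(0,T)\times\partial G,\\
		y(0,\cdot)=y_0 & \text{in }G.
	\end{cases}
\end{equation}
The operator $\partial^{\alpha}_{0,t}$ is the Caputo derivative of order $\alpha\in(0,1)$, or the usual derivative if $\alpha=1$. The set $G\subset\mathbb{R}^d$ is a bounded Lipschitz domain, $G_0\subset G$ has positive Lebesgue measure, and $\xi$ is a real random variable. The datum $y_0\in L^2(G)$ and the control $u\in L^\infty((0,T)\times G_0)$ are deterministic.

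B\'arcena-Petisco, Chorfi, Et-tahri and Maniar \cite{BCEM} introduced a class $\mathcal C_\alpha$ of random variables, defined by the decay condition \eqref{H1} and the comparison condition \eqref{H2} recalled below. Their main result \cite[Theorem 5.3]{BCEM} states that \eqref{sys} is null averaged controllable if $\alpha\in(0,1)$, $\xi\in\mathcal C_\alpha$ and $G$ is locally star-shaped. Their argument derives a Riemann--Liouville adjoint system by fractional integration by parts, turns a spectral inequality into an interpolation inequality, and sums a telescoping series. We prove this theorem in two simpler ways.

The first proof (Theorem \ref{thm:source}) shows that $\mathcal C_\alpha$ is empty for every $\alpha\in(0,1)$. The only quoted fact is that Mittag--Leffler functions are bounded on the imaginary axis.

Such a proof produces no control. We therefore give a second one, which does not use the emptiness of $\mathcal C_\alpha$ and reaches the same conclusion from \eqref{H1} alone, for every $\alpha\in(0,1]$ (Theorem \ref{thm:main}). It rests on two simplifications. First, we look for $u$ as a fractional integral of a bounded function. The initial datum and that function then act through the same Fourier multiplier, so \eqref{H2} and the adjoint system are not needed. Second, we apply the spectral inequality with a time-dependent frequency cutoff and integrate once in time, after which the error term is absorbed by the left-hand side. The spectral inequality is the one of \cite{AEWZ}, which \cite{BCEM} also quotes.

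Removing \eqref{H2} gives the statement content. Condition \eqref{H1} holds for an explicit distribution for each $\alpha\in[\frac12,1]$, and for no distribution when $\alpha<\frac12$ (Proposition \ref{prop:examples}).

We end this introduction with related work and notation. Section \ref{Sec2} collects the formulas and definitions we use. Section \ref{Sec3} contains the first proof and Section \ref{Sec4} the second. Section \ref{Sec5} discusses what is left open.

\subsection*{State of the art}

Averaged controllability was introduced in \cite{zuazua} and developed for evolution PDEs in \cite{LZ}. The heat equation with random diffusivity was studied further in \cite{BZ}. For \eqref{sys} with $\alpha=1$, null averaged controllability under a condition of the type \eqref{H1} was proved in \cite{BE}. The fractional characteristic function and the class $\mathcal C_\alpha$ come from \cite{BCEM}, and all our references to that paper concern its arXiv version of February 2026.

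The one example offered in \cite[Proposition 5.2]{BCEM} is the Rademacher distribution with $\alpha<\frac12$. Its verification relies on a two-sided Mittag--Leffler estimate of Xue. Chorfi, Et-tahri and Maniar \cite{CEM} have since observed that this estimate is false. They also proved that the Caputo heat equation of order $\alpha\in(0,1)$ is not null controllable by controls bounded in time if a nonempty open set is left uncontrolled. To our knowledge, the emptiness of the whole class $\mathcal C_\alpha$ has not been recorded.

The passage from a spectral inequality to controllability is due to Lebeau and Robbiano \cite{LR}. Miller \cite{miller} made it direct by means of a telescoping series, and it was adapted to measurable sets in \cite{PW,AEWZ}. The most economical version we know, and the closest to ours, is that of Gabel and Seelmann \cite{GS} for evolution families. It avoids interpolation, but still optimizes over the frequency and sums along a geometric sequence of times. Our frequency splitting is the one in \cite{AEWZ,GS}, and taking the cutoff to be a negative power of the time step goes back to \cite{miller}. Our absorption argument is an integrated form of the telescoping one, with a weight of the kind familiar from Carleman estimates \cite{FI}. The change of control is the fractional Duhamel principle \cite{US}. The examples are built from Lamperti's distribution \cite{lamperti,james}.

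\subsection*{Notational setting}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(G)=L^2(G;\mathbb C)$, the latter being linear in its first argument. We fix an orthonormal basis $\{e_n\}_{n\in\mathbb N}$ of real Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $0<\lambda_0\le\lambda_1\le\cdots\to\infty$. The orthogonal projection onto $\operatorname{span}\{e_n:\lambda_n\le\lambda\}$ is $\mathcal P_\lambda$, and $\mathcal P_\lambda^\perp=\mathrm{Id}-\mathcal P_\lambda$. Convolution is always in time: $(f*g)(t)=\int_0^tf(t-s)g(s)\dd s$.

\section{Preliminaries on fractional calculus and averaged control}\label{Sec2}

\subsection{Fractional calculus}

Let $\alpha\in(0,1]$ and $\beta\in\{\alpha,1\}$. The Mittag--Leffler function is $E_{\alpha,\beta}(z)=\sum_{k\ge0}z^k/\Gamma(\alpha k+\beta)$. There is a constant $M=M(\alpha)$ such that
\begin{equation}\label{MLbound}
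	|E_{\alpha,\beta}(\ii x)|\le M,\qquad x\in\mathbb R.
\end{equation}
For $\alpha<1$ this is contained in \cite[Theorem 1.6]{podlubny}, and for $\alpha=1$ the function is the exponential.

For $a,t>0$ put $\kappa_a(t)=t^{a-1}/\Gamma(a)$. Then $\kappa_a*\kappa_b=\kappa_{a+b}$, the Laplace transform of $\kappa_a$ is $p^{-a}$, and $t^{\beta-1}E_{\alpha,\beta}(zt^\alpha)=\sum_{k\ge0}z^k\kappa_{\alpha k+\beta}(t)$. Termwise integration gives two classical formulas:
\begin{align}
	\kappa_{1-\alpha}*\big(t^{\alpha-1}E_{\alpha,\alpha}(zt^\alpha)\big)&=E_{\alpha,1}(zt^\alpha), && z\in\mathbb C,\ \alpha<1,\label{MLconv}\\
	\int_0^\infty e^{-pt}\,t^{\beta-1}E_{\alpha,\beta}(-\ii xt^\alpha)\dd t&=\frac{p^{\alpha-\beta}}{p^\alpha+\ii x}, && x\in\mathbb R,\ p>0.\label{MLlap}
\end{align}
In \eqref{MLlap} the termwise computation is valid for $p^\alpha>|x|$. The identity extends to all $p>0$ because both sides are holomorphic in $\operatorname{Re}p>0$, the left one by \eqref{MLbound}.

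Following \cite{BCEM}, the fractional characteristic functions of $\xi$ are
\[
\varphi_{\alpha,\beta}(s)=\EE\big(E_{\alpha,\beta}(\ii s\xi)\big),\qquad s\in\mathbb R.
\]
They are bounded by $M$, and continuous by dominated convergence. From \eqref{MLlap} and Fubini's theorem,
\begin{equation}\label{FCFlap}
	\int_0^\infty e^{-pt}\,t^{\beta-1}\varphi_{\alpha,\beta}(-t^\alpha)\dd t=p^{\alpha-\beta}\,\EE\Big(\frac{p^\alpha-\ii\xi}{p^{2\alpha}+\xi^2}\Big),\qquad p>0.
\end{equation}

\subsection{Averaged controllability}

As in \cite{BCEM}, the solution of \eqref{sys} is given by Duhamel's formula. With $u_n(s)=\langle\mathds 1_{G_0}u(s),e_n\rangle$, it reads
\begin{equation}\label{duhamel}
	\langle y(t),e_n\rangle=E_{\alpha,1}(-\ii\xi\lambda_nt^\alpha)\langle y_0,e_n\rangle+\int_0^t(t-s)^{\alpha-1}E_{\alpha,\alpha}\big(-\ii\xi\lambda_n(t-s)^\alpha\big)u_n(s)\dd s.
\end{equation}
By \eqref{MLbound}, $\|y(T)\|$ is bounded independently of $\xi$. Hence $\EE(y(T))$ exists in $L^2(G)$ and can be computed coefficient by coefficient.

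\begin{defn}
	System \eqref{sys} is \emph{null averaged controllable at time $T$} if there is $C>0$ with the following property: each $y_0\in L^2(G)$ admits a deterministic control $u$ such that
	\[
	\|u\|_{L^\infty((0,T)\times G_0)}\le C\|y_0\|\qquad\text{and}\qquad\EE(y(T))=0.
	\]
\end{defn}

\begin{defn}
	Fix $T>0$ and $\alpha\in(0,1]$. We write $\xi\in\mathcal D_\alpha$ if there exist $c,\theta,\lambda^\star>0$, $r>\frac12$ and $\delta\in(0,1)$ such that
	\begin{equation}\label{H1}
		|\varphi_{\alpha,1}(-\lambda t^\alpha)|\le e^{-c\lambda^r(t-s)^\theta}|\varphi_{\alpha,1}(-\lambda s^\alpha)|,\qquad \delta T\le s<t\le T,\quad\lambda\ge\lambda^\star.
	\end{equation}
	For $\alpha<1$, we write $\xi\in\mathcal C_\alpha$ if, in addition, there exist $C_1,C_2>0$ such that
	\begin{equation}\label{H2}
		C_1|\varphi_{\alpha,1}(-\lambda t^\alpha)|\le|\varphi_{\alpha,\alpha}(-\lambda t^\alpha)|\le C_2|\varphi_{\alpha,1}(-\lambda t^\alpha)|,\qquad\delta T\le t\le T,\quad\lambda\ge\lambda^\star.
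	\end{equation}
\end{defn}

Thus $\mathcal C_\alpha$ is exactly the class of \cite[Definition 5.1]{BCEM}, and $\mathcal C_\alpha\subset\mathcal D_\alpha$.

Finally, $G$ is \emph{locally star-shaped} \cite[Definition 4]{AEWZ} if each point of $\partial G$ lies in an open ball $B(x,R)$ such that $x\in G$ and $B(x,R)\cap G$ is star-shaped with respect to $x$.

\section{Lack of random variables in the class \texorpdfstring{$\mathcal C_\alpha$}{C-alpha}}\label{Sec3}

Here is the statement of \cite[Theorem 5.3]{BCEM}.

\begin{theorem}\label{thm:source}
	Suppose that $G$ is Lipschitz and locally star-shaped, that $G_0\subset G$ has positive measure, and that $\alpha\in(0,1)$, $T>0$ and $\xi\in\mathcal C_\alpha$. Then \eqref{sys} is null averaged controllable at time $T$.
\end{theorem}

It follows at once from the next proposition, in which $G$ and $G_0$ play no role.

\begin{prop}\label{prop:empty}
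	For every $\alpha\in(0,1)$ and $T>0$, the class $\mathcal C_\alpha$ is empty.
\end{prop}

\begin{proof}
	Suppose that $\xi\in\mathcal C_\alpha$. Take $s=\delta T$ and $t=T$ in \eqref{H1}, and $t=T$ in \eqref{H2}. This shows that $\varphi_{\alpha,1}(-x)$ and $\varphi_{\alpha,\alpha}(-x)$ are $\mathcal O(e^{-c'x^r})$ as $x\to+\infty$, for some $c'>0$. Consequently, for
	\[
	a(t)=\varphi_{\alpha,1}(-t^\alpha),\qquad b(t)=t^{\alpha-1}\varphi_{\alpha,\alpha}(-t^\alpha),
	\]
	the functions $a(t)$ and $(1+t)b(t)$ are integrable on $(0,\infty)$. Let $A$ and $B$ be the real parts of the Laplace transforms of $a$ and $b$. Then $A$ is bounded and $B$ is Lipschitz on $(0,\infty)$. By \eqref{FCFlap},
	\begin{equation}\label{key}
		p^{1-\alpha}A(p)=B(p)=\EE\Big(\frac{p^\alpha}{p^{2\alpha}+\xi^2}\Big)\ge p^\alpha\,\EE\Big(\frac1{1+\xi^2}\Big),\qquad0<p\le1.
	\end{equation}
	As $A$ is bounded, the first equality gives $B(0^+)=0$. As $B$ is Lipschitz, it follows that $B(p)=\mathcal O(p)$ when $p\to0^+$. This contradicts the lower bound in \eqref{key}, since $\alpha<1$ and the last expectation is positive.
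\end{proof}

\begin{rmk}
	In particular, the Rademacher distribution does not belong to $\mathcal C_\alpha$ for $\alpha<\frac12$, contrary to \cite[Proposition 5.2]{BCEM}. The null controllability of the fractional biharmonic diffusion equation in \cite[Corollary 5.5]{BCEM} is deduced from that proposition, and we do not claim it here.
\end{rmk}

\section{Null averaged controllability}\label{Sec4}

We now drop \eqref{H2}. We first determine when the remaining condition can be met. This result is not used in the proof of Theorem \ref{thm:main}.

\begin{prop}\label{prop:examples}
	Let $\alpha\in(0,1]$ and $T>0$. The class $\mathcal D_\alpha$ is nonempty if and only if $\alpha\ge\frac12$. For $\alpha=\frac12$ it contains the Rademacher variable, $\mathbb P(\xi=\pm1)=\frac12$. For $\alpha>\frac12$ it contains the symmetric variable $\xi$ whose square has the Lamperti density
	\[
	\rho_\nu(x)=\frac{\sin\pi\nu}{\pi}\,\frac{x^{\nu-1}}{x^{2\nu}+2x^\nu\cos\pi\nu+1},\qquad x>0,\quad\nu=\frac1{2\alpha}.
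	\]
\end{prop}

\begin{proof}
	Relation \eqref{key} holds for every $\xi$, and \eqref{H1} alone makes $A$ bounded. Since \eqref{key} gives $A(p)\ge p^{2\alpha-1}\EE\big((1+\xi^2)^{-1}\big)$ for $p\le1$, the condition $\alpha\ge\frac12$ is necessary.

	For the variables in the statement we have the classical identity
	\begin{equation}\label{stieltjes}
		\EE\Big(\frac1{q+\xi^2}\Big)=F(q):=\frac{q^{\nu-1}}{1+q^\nu},\qquad q>0,\quad\nu=\frac1{2\alpha}.
	\end{equation}
	It is obvious if $\nu=1$. If $\nu<1$, then $F$ is holomorphic in $\mathbb C\setminus(-\infty,0]$, is $\mathcal O(|q|^{\nu-1})$ at $0$ and $\mathcal O(|q|^{-1})$ at infinity, and satisfies $F(-x-\ii0)-F(-x+\ii0)=2\pi\ii\rho_\nu(x)$ for $x>0$. Cauchy's formula on a keyhole contour gives $F(q)=\int_0^\infty\rho_\nu(x)(q+x)^{-1}\dd x$. Multiplying by $q$ and letting $q\to\infty$ confirms that $\rho_\nu$ is a probability density, and \eqref{stieltjes} follows.

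	By \eqref{FCFlap}, \eqref{stieltjes} and the symmetry of $\xi$, the Laplace transform of $\varphi_{\alpha,1}(-t^\alpha)$ is $p^{2\alpha-1}F(p^{2\alpha})=(1+p)^{-1}$. Hence $\varphi_{\alpha,1}(-t^\alpha)=e^{-t}$, that is,
	\begin{equation}\label{semigroup}
		\varphi_{\alpha,1}(-\lambda t^\alpha)=e^{-\lambda^{1/\alpha}t},\qquad\lambda,t\ge0.
	\end{equation}
	So \eqref{H1} holds with $c=\theta=1$ and $r=1/\alpha$.
\end{proof}

The following theorem contains Theorem \ref{thm:source}, and its proof is independent of Section \ref{Sec3}.

\begin{theorem}\label{thm:main}
	Suppose that the bounded domain $G$ is Lipschitz and locally star-shaped, that $G_0\subset G$ has positive measure, and that $\alpha\in(0,1]$, $T>0$ and $\xi\in\mathcal D_\alpha$. Then \eqref{sys} is null averaged controllable at time $T$.
\end{theorem}

The geometry enters only through the spectral inequality of Apraiz, Escauriaza, Wang and Zhang.

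\begin{lem}[{\cite[Theorems 3 and 5]{AEWZ}}]\label{lem:spectral}
	Let $G$ be a bounded Lipschitz locally star-shaped domain. Let $B(x_0,4R)\subset G$ with $0<R\le1$, and let $D\subset B(x_0,R)$ have positive measure. There is $N>0$ such that
	\[
	\|\mathcal P_\lambda f\|\le Ne^{N\sqrt\lambda}\|\mathcal P_\lambda f\|_{L^1(D)}
	\]
	for all $\lambda>0$ and all real-valued $f\in L^2(G)$.
\end{lem}

Countably many such balls $B(x_0,R)$ cover $G$, so we may take $D=G_0\cap B(x_0,R)$ for one of them. For complex $f$ we treat the real and imaginary parts separately, which costs a factor $2$. Writing $\mathcal P_\lambda f=f-\mathcal P_\lambda^\perp f$, we obtain
\[
\|f\|\le2Ne^{N\sqrt\lambda}\big(\|f\|_{L^1(G_0)}+|G_0|^{1/2}\|\mathcal P^\perp_\lambda f\|\big)+\|\mathcal P^\perp_\lambda f\|.
\]
Therefore, with $K=1+2N(1+|G_0|^{1/2})$,
\begin{equation}\label{spectral}
	e^{-K\sqrt\lambda}\|f\|\le K\|f\|_{L^1(G_0)}+K\|\mathcal P_\lambda^\perp f\|,\qquad f\in L^2(G),\quad\lambda>0.
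\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
	For $z\in L^2(G)$ and $t\in[0,T]$, set
	\[
	m_n(t)=\varphi_{\alpha,1}(-\lambda_nt^\alpha),\qquad S(t)z=\sum_{n\in\mathbb N}\overline{m_n(t)}\,\langle z,e_n\rangle e_n.
	\]
	The functions $m_n$ are continuous and bounded by $M$, so $t\mapsto S(t)z$ is continuous in $L^2(G)$.

	\medskip
	\textbf{Step 1.} We show that there is $C>0$ such that
	\begin{equation}\label{obs}
		\|S(T)z\|\le C\int_0^T\|S(t)z\|_{L^1(G_0)}\dd t,\qquad z\in L^2(G).
	\end{equation}
	Fix $\gamma>\theta/(2r-1)$ and put $w(h)=e^{-Kh^{-\gamma}}$. Choose $\ell\in(0,(1-\delta)T]$ so small that $\ell^{-2\gamma}\ge\lambda^\star$ and
	\begin{align}
		Ke^{-ch^{-2r\gamma}(h/2)^\theta}&\le\tfrac14\,w(h/2), && 0<h\le\ell,\label{small1}\\
		|m_n(T)|&\le2|m_n(t)|, && T-\ell\le t\le T,\quad n\in\mathbb N.\label{small2}
	\end{align}
	Condition \eqref{small1} holds for small $\ell$ because $2r\gamma-\theta>\gamma$. Condition \eqref{small2} follows from \eqref{H1} when $\lambda_n\ge\lambda^\star$. For each of the finitely many other $n$, it is trivial if $m_n(T)=0$, and otherwise holds for small $\ell$ by continuity.

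	Let $f(h)=S(T-\ell+h)z$ for $0<h\le\ell$, and take $\lambda=h^{-2\gamma}\ge\lambda^\star$. Applying \eqref{H1} to each eigenvalue $\lambda_n>\lambda$ gives
	\[
	\|\mathcal P_\lambda^\perp f(h)\|\le e^{-ch^{-2r\gamma}(h/2)^\theta}\|f(h/2)\|.
	\]
	Hence \eqref{spectral} and \eqref{small1} yield
	\[
	w(h)\|f(h)\|\le K\|f(h)\|_{L^1(G_0)}+\tfrac14\,w(h/2)\|f(h/2)\|.
	\]
	Integrate over $h\in(0,\ell)$. The finite quantity $J=\int_0^\ell w(h)\|f(h)\|\dd h$ then satisfies
	\[
	J\le K\int_0^\ell\|f(h)\|_{L^1(G_0)}\dd h+\tfrac12J.
	\]
	On the other hand, \eqref{small2} gives $J\ge\frac12\|S(T)z\|\int_0^\ell w$. This proves \eqref{obs} with $C=4K/\int_0^\ell w$.

	\medskip
	\textbf{Step 2.} We construct the control. Let $y_0\in L^2(G)$. By \eqref{obs}, the rule
	\[
	\big(S(T-\cdot)z\big)\big|_{(0,T)\times G_0}\longmapsto-\langle S(T)z,y_0\rangle,\qquad z\in L^2(G),
	\]
	defines a linear functional of norm at most $C\|y_0\|$ on a subspace of $L^1((0,T)\times G_0)$. By the Hahn--Banach theorem, there is $v\in L^\infty((0,T)\times G_0)$ with $\|v\|_{L^\infty}\le C\|y_0\|$ and
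	\[
	\int_0^T\langle S(T-s)z,\mathds 1_{G_0}v(s)\rangle\dd s=-\langle S(T)z,y_0\rangle,\qquad z\in L^2(G).
	\]
	Choose $z=e_n$ and take complex conjugates. With $v_n(s)=\langle\mathds 1_{G_0}v(s),e_n\rangle$, we get
	\begin{equation}\label{moments}
		m_n(T)\langle y_0,e_n\rangle+\int_0^Tm_n(T-s)v_n(s)\dd s=0,\qquad n\in\mathbb N.
	\end{equation}
	Define $u=\kappa_{1-\alpha}*v$ if $\alpha<1$, and $u=v$ if $\alpha=1$. This control is deterministic, and
	\[
	\|u\|_{L^\infty((0,T)\times G_0)}\le\frac{T^{1-\alpha}}{\Gamma(2-\alpha)}\,C\|y_0\|.
	\]
	By \eqref{MLconv} and the associativity of convolution (or directly if $\alpha=1$), formula \eqref{duhamel} becomes
	\[
	\langle y(T),e_n\rangle=E_{\alpha,1}(-\ii\xi\lambda_nT^\alpha)\langle y_0,e_n\rangle+\int_0^TE_{\alpha,1}\big(-\ii\xi\lambda_n(T-s)^\alpha\big)v_n(s)\dd s.
	\]
	By \eqref{MLbound} and Fubini's theorem, the expectation of this expression is the left-hand side of \eqref{moments}. Thus $\EE(y(T))=0$.
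\end{proof}

\begin{rmk}
	Condition \eqref{H1} is assumed only for $\lambda\ge\lambda^\star$. In \cite{BCEM}, the smaller eigenvalues are handled by a dilation of the domain. However, $-k^2\Delta$ on $kG$ has the same eigenvalues as $-\Delta$ on $G$, so a dilation does not remove them. In the proof above they are covered by \eqref{small2}.
\end{rmk}

\begin{rmk}
	For the variables of Proposition \ref{prop:examples}, formula \eqref{semigroup} and the computation in Step 2 show that $\tilde y=\EE(y)$ is the mild solution of
	\[
	\partial_t\tilde y+(-\Delta)^{1/\alpha}\tilde y=\mathds 1_{G_0}v,\qquad\tilde y(0)=y_0,
	\]
	where the power of the Dirichlet Laplacian is the spectral one. For $\alpha=1$, the variable has the Cauchy distribution, as in \cite{LZ}. For $\alpha=\frac12$, the link between the Rademacher distribution and the biharmonic heat equation was noticed in \cite{BCEM}. The source term of that equation is $\mathds 1_{G_0}v$, not $\mathds 1_{G_0}u$.
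\end{rmk}

\section{Conclusion}\label{Sec5}

The null averaged controllability theorem of \cite{BCEM} holds as stated, for two independent reasons. Its hypotheses contradict each other, by \eqref{key}. Its conclusion also follows from the decay hypothesis alone, by a weighted integration and a change of control. In this second form it applies to explicit diffusivities for every $\alpha\in[\frac12,1]$.

For $\alpha<\frac12$ the decay hypothesis cannot hold, so neither theorem decides whether a given diffusivity makes \eqref{sys} null averaged controllable. For $\alpha\ge\frac12$ we have proved only that the hypothesis is sufficient. Characterizing the distributions for which null averaged controllability holds, a question raised in \cite{BCEM}, is not settled here.

\begin{thebibliography}{99}

\bibitem{achar} B.~N.~N. Achar, B.~T. Yale, J.~W. Hanneken, Time fractional Schr\"odinger equation revisited, Adv. Math. Phys. (2013), Art. 290216.

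\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang, C. Zhang, Observability inequalities and measurable sets, J. Eur. Math. Soc. 16 (2014), 2433--2475; arXiv:1202.4876.

\bibitem{BCEM} J.~A. B\'arcena-Petisco, S.-E. Chorfi, F. Et-tahri, L. Maniar, Averaged controllability of time-fractional Schr\"odinger equations with random quantum diffusivity, arXiv preprint, February 2026.

\bibitem{BE} J.~A. B\'arcena-Petisco, F. Et-tahri, Averaged controllability of the random Schr\"odinger equation with diffusivity following absolutely continuous distributions, arXiv:2503.04465 (2025).

\bibitem{BZ} J.~A. B\'arcena-Petisco, E. Zuazua, Averaged dynamics and control for heat equations with random diffusion, Systems Control Lett. 158 (2021), 105055.

\bibitem{CEM} S.-E. Chorfi, F. Et-tahri, L. Maniar, Lack of terminal null controllability for abstract time-fractional evolution equations, arXiv:2612.17757 (2026).

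\bibitem{FI} A.~V. Fursikov, O.~Yu. Imanuvilov, Controllability of Evolution Equations, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{GS} F. Gabel, A. Seelmann, A unified observability result for non-autonomous observation problems, arXiv:2307.10716 (2023).

\bibitem{james} L.~F. James, Lamperti-type laws, Ann. Appl. Probab. 20 (2010), 1303--1340.

\bibitem{lamperti} J. Lamperti, An occupation time theorem for a class of stochastic processes, Trans. Amer. Math. Soc. 88 (1958), 380--387.

\bibitem{LR} G. Lebeau, L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, Comm. Partial Differential Equations 20 (1995), 335--356.

\bibitem{LZ} Q. L\"u, E. Zuazua, Averaged controllability for random evolution partial differential equations, J. Math. Pures Appl. 105 (2016), 367--414.

\bibitem{miller} L. Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, Discrete Contin. Dyn. Syst. Ser. B 14 (2010), 1465--1485.

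\bibitem{naber} M. Naber, Time fractional Schr\"odinger equation, J. Math. Phys. 45 (2004), 3339--3352.

\bibitem{PW} K.~D. Phung, G. Wang, An observability estimate for parabolic equations from a measurable set in time and its applications, J. Eur. Math. Soc. 15 (2013), 681--703.

\bibitem{podlubny} I. Podlubny, Fractional Differential Equations, Academic Press, San Diego, 1999.

\bibitem{US} S. Umarov, E. Saydamatov, A fractional analog of the Duhamel principle, Fract. Calc. Appl. Anal. 9 (2006), 57--70.

\bibitem{zuazua} E. Zuazua, Averaged control, Automatica 50 (2014), 3077--3087.

\end{thebibliography}

\end{document}
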